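# Mean Estimation Under Per-Recipient Privacy Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneous Differential Privacy (DP) lets each user choose her own privacy level, but that level applies to everyone who sees the output. We study bounded mean estimation when a trusted curator serves several recipients and each user sets a separate level for each of them. Colluding recipients are held to the largest level the user granted to any one of them. For every matrix of demands, a semidefinite program determines the achievable errors within a factor of 12 under concentrated DP, and within a logarithmic factor under pure DP. This logarithmic gap is attained. The analysis reveals a collapse: if users independently accept or refuse each of many recipients, the optimal rate is that of local DP, and the trusted curator brings no benefit. Finally, if each of $n$ users accepts at most $s\le n^{1/8}$ recipients, serving all recipients together multiplies the error by $\Theta(\min\{s^2,s\log n\})$ in the worst case.

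## I. Introduction

Personal data rarely has a single consumer. A biobank reports to universities and drug companies, and an online platform reports to advertisers and regulators. People trust these parties to different degrees, and consent forms often let them accept some and refuse others. Recipients can also pool what they receive, so guarantees against each one separately are not enough.

Differential Privacy (DP) [1] is the standard way to quantify such guarantees. In its central model a trusted curator holds the data, while in its local model users perturb their own data. For the mean of $n$ bounded samples at a common level $\epsilon\le1$, the respective squared errors are of order $1/n+1/(n\epsilon)^2$ and $1/(n\epsilon^2)$, capped at a constant.

Chaudhuri, Miagkov and Courtade [2] solved the central problem when user $i$ chooses her own level $\epsilon_i$. Their affine estimator, ADPM, attains the minimax error $L(\boldsymbol\epsilon)$ up to a constant factor. It also exhibits *saturation*: lenient users get more privacy than they asked for, at no cost in accuracy.

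Suppose now that user $i$ demands level $\epsilon_{ij}$ against recipient $j$. Each recipient then faces its own instance of the problem in [2]. *Can all recipients attain their minimax rates at once, if no coalition may exceed the largest level granted to one of its members?* The answer is yes when all users make the same demands [3], [4], and also when there is only one user [5]. We show that it is no in general, and we quantify the loss.

### A. Our Contribution

- **Every demand matrix.** We describe the simultaneously achievable errors by a semidefinite program. The description is tight within a factor of 12 under zero-concentrated DP (zCDP). Under pure DP it is tight within $O(\log N)$, where $N$ is the number of positive demands. On some matrices the pure DP error does exceed the value of the program by $\Omega(\log N)$.
- **Collapse to the local model.** Suppose there are at least $n$ recipients, and user $i$ tosses a fair coin for each, granting either $\epsilon_i$ or $0$. The best average precision (inverse error) is then of order $1+\sum_i\min\{\epsilon_i^2,1\}$, which local perturbation already achieves. In contrast, only a constant factor is lost when the users agree on a ranking of the recipients.
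- **The worst case.** If each user grants a positive level to at most $s\le n^{1/8}$ recipients, the worst-case loss under pure DP is $\Theta(\min\{s^2,s\log n\})$. With no restriction on $s$ it is $\Theta(n)$.

*Organization.* Section II gives the model, the algorithm and the main theorem. Sections III and IV prove the upper and lower bounds. Section V establishes the collapse, and Section VI treats the worst case and the logarithmic gap. Section VII lists what remains open.

### B. Related Work

Individual privacy levels were proposed in [6], [7]. Mean estimation with such levels was studied by Fallah et al. [8] in both the central and local models, and in [2] for arbitrary levels. Later work treats Gaussian means [9], high-probability local bounds [10], and the gain over a single level [11]. Each of these concerns one release. Kaiser et al. [12] study collusion among data holders who manipulate their budgets, which is a different threat.

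Collusion-resistant release at several levels is studied in [3], [4], [13]. There each recipient has one level, common to all users, so the recipients are totally ordered. A doubling argument [14] then loses only a constant factor. Work on private retroactive algorithms [15], [16] addresses a related tension in a streaming model, between forgetting data and keeping a whole transcript private.

Our techniques draw on the literature on linear queries. Optimizing a noise covariance is the idea behind factorization mechanisms [17]. Edmonds, Nikolov and Ullman [18], and Nikolov and Tang [19], prove lower bounds by showing that the covariance of a private unbiased algorithm is itself a feasible noise covariance. We use this idea together with the integration by parts of the fingerprinting lemma [20].

Our noise interpolates between Gaussian and $K$-norm noise [21]. Polylogarithmic comparisons of pure and approximate DP for fixed workloads appear in [17]. The collapse argument resembles the Hadamard reconstruction attack [22], and Section VI uses the coupling method of [23]. Known lower bounds for workloads do not settle our problem, because here every recipient wants *the same number* and needs accuracy only on i.i.d. data.

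The work closest to ours, besides [2], is that of Koufogiannis and Pappas [5]. They introduce the coalition requirement that we use, for users who share their own data across a network. Their mechanism gives each recipient a noisy copy of each datapoint, so for mean estimation it yields the local rate. Our results determine how far a curator can improve on that rate, and show that it sometimes cannot improve on it at all.

## II. Problem Definition and Main Result

### A. Problem Definition

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The relations $\lesssim$ and $\asymp$ hide universal constants. Logarithms are natural unless marked otherwise.

There are $n$ users, with data drawn i.i.d. from a distribution $P$ on $\mathcal X=[-\frac12,\frac12]$ with mean $\mu_P$. There are $k$ recipients and a public *demand matrix* $\mathcal E=(\epsilon_{ij})\in[0,\infty)^{n\times k}$. Its $j$-th column is $\boldsymbol\epsilon^j$, and it has $N\ge1$ positive entries. An algorithm $M:\mathcal X^n\to\mathbb R^k$ sends $M_j$ to recipient $j$. A coalition $S\subseteq[k]$ sees $M_S=(M_j)_{j\in S}$.

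**Definition 1 (Per-recipient privacy).** $M$ is *$\mathcal E$-DP* if
$$\mathbb P\{M_S(\boldsymbol x)\in A\}\le \exp\Big(\max_{j\in S}\epsilon_{ij}\Big)\,\mathbb P\{M_S(\boldsymbol x')\in A\}$$
for all $i$, all nonempty $S$, all measurable $A$, and all $\boldsymbol x,\boldsymbol x'$ differing only in entry $i$. It is *$\mathcal E$-zCDP* if instead the Rényi divergences satisfy
$$D_\alpha\big(M_S(\boldsymbol x)\,\|\,M_S(\boldsymbol x')\big)\le\frac\alpha2\max_{j\in S}\epsilon_{ij}^2\qquad\text{for all }\alpha>1 .$$

Every $\mathcal E$-DP algorithm is $\mathcal E$-zCDP [24]. The entry $\epsilon_{ij}=0$ is a refusal: the law of $M_j$ may not depend on $x_i$.

The error of recipient $j$ is
$$E_j(M)=\sup_P\ \mathbb E\big[(M_j(\boldsymbol X)-\mu_P)^2\big].$$
For $k=1$, Definition 1 is the heterogeneous DP of [2], and $L(\boldsymbol\epsilon)$ denotes the infimum of the error. The *price* of a demand matrix is
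$$\Pi(\mathcal E)=\inf_{M\ \mathcal E\text{-DP}}\ \max_j\frac{E_j(M)}{L(\boldsymbol\epsilon^j)}\ \ge 1 .$$

### B. Main Result

Let $S_{ij}=\{l:\epsilon_{il}\le\epsilon_{ij}\}$ be the set of recipients that user $i$ trusts no more than $j$. Let $W\in\mathbb R^{n\times k}$ have rows $\boldsymbol w_i$, and let $\Gamma\succeq0$ be $k\times k$. We call $(W,\Gamma)$ *feasible* if, for all $i$ and $j$,
$$\langle \boldsymbol v,\boldsymbol w_i\rangle^2\le\epsilon_{ij}^2\,\boldsymbol v^\top\Gamma \boldsymbol v\qquad\text{for all $\boldsymbol v$ supported on }S_{ij}.\tag{1}$$
Its cost to recipient $j$ is
$$F_j(W,\Gamma)=\Big(1-\sum_iw_{ij}\Big)^2+\sum_iw_{ij}^2+\Gamma_{jj}.\tag{2}$$
With $S=S_{ij}$, condition (1) says that
$$\begin{pmatrix}\Gamma_{SS}&\boldsymbol w_{i,S}\\ \boldsymbol w_{i,S}^\top&\epsilon_{ij}^2\end{pmatrix}\succeq0 .$$
Each $F_j$ is a convex quadratic, so Step 1 below is a semidefinite program of polynomial size. Its sublevel sets are compact, so its minimum is attained.

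> **Algorithm 1: Correlated Affine Means (CAM)**
>
> Input: demands $\mathcal E$, target errors $b_1,\dots,b_k>0$, data $\boldsymbol x$.
>
> 1. Find a feasible $(W,\Gamma)$ minimizing $\max_jF_j(W,\Gamma)/b_j$.
> 2. For each $\epsilon_{ij}>0$, let $\boldsymbol u_{ij}$ be the shortest vector such that $\epsilon_{ij}\Gamma^{1/2}\boldsymbol u_{ij}$ agrees with $\boldsymbol w_i$ on $S_{ij}$.
> 3. Set $K=\{\boldsymbol y:|\langle \boldsymbol y,\boldsymbol u_{ij}\rangle|\le1\text{ for all such }i,j\}$ and $\tau^2=2\log(10N)$.
> 4. Draw $\boldsymbol Z\in\mathbb R^k$ with density proportional to $e^{-h}$, where $h(\boldsymbol z)=\max_{\boldsymbol y\in K}\{\langle \boldsymbol y,\boldsymbol z\rangle-\tau^2\|\boldsymbol y\|^2/2\}$.
> 5. Send coordinate $j$ of $W^\top \boldsymbol x+\Gamma^{1/2}\boldsymbol Z$ to recipient $j$.

*Gaussian CAM* uses $\boldsymbol Z\sim\mathcal N(0,I)$ in place of Steps 2–4.

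**Theorem 1.** *CAM is $\mathcal E$-DP and Gaussian CAM is $\mathcal E$-zCDP. Suppose that some $\mathcal E$-DP or $\mathcal E$-zCDP algorithm has $E_j\le b_j$ for all $j$. Then, for all $j$,*
$$E_j(\mathrm{CAM})\le96\log(10N)\,b_j,\qquad E_j(\text{Gaussian CAM})\le12\,b_j .$$

Theorem 3 shows that under this hypothesis the minimum in Step 1 is at most 12. Theorem 2 gives the privacy claims and converts costs into errors. Together they prove Theorem 1.

As an example, let $k=n$, and let each user grant level $n^{-1/2}$ to a random half of the recipients and refuse the rest. A recipient served alone has error of order $1/n$. If refusals were ignored, one broadcast would give that error to all recipients within every user's overall budget. When both the refusals and the overall budgets are honored, most recipients must have *constant* error (Corollary 1).

## III. Upper Bound

**Theorem 2 (Upper Bound).** *For any feasible $(W,\Gamma)$, Steps 2–5 of CAM are $\mathcal E$-DP and give $E_j\le8\log(10N)F_j(W,\Gamma)$ for all $j$. With Gaussian noise they are $\mathcal E$-zCDP and give $E_j\le F_j(W,\Gamma)$.*

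We first explain the construction, and give the proof at the end of the section.

### A. CAM Motivation

The three terms of (2) bound the squared bias, the sampling variance and the noise variance of an affine estimator. Condition (1) says that, as seen by $S_{ij}$, a change in $x_i$ looks like a shift of $\boldsymbol Z$ of length at most $\epsilon_{ij}$.

A Gaussian hides all such shifts in the sense of zCDP. For pure DP, the standard density proportional to $e^{-\|\boldsymbol z\|}$ hides them too, but its variance is $k+1$ in each direction. Only $N$ directions need protection, and the next lemma takes advantage of this.

### B. Constructing the Noise

We use two published facts.

- *Functional Santaló inequality* [25], [26]. Let $g:\mathbb R^k\to\mathbb R\cup\{\infty\}$ be even and convex, with $0<\int e^{-g}<\infty$, and let $g^*$ be its Legendre transform. Then $\int e^{-g}\int e^{-g^*}\le(2\pi)^k$.
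- *Hensley's inequality* [27]. An even log-concave density $f$ on $\mathbb R$ has variance at most $1/(2f(0)^2)$.

**Lemma 1.** *Let $\boldsymbol u_1,\dots,\boldsymbol u_N\in\mathbb R^k$ have norm at most 1, and define $K,\tau,h,\boldsymbol Z$ from them as in Steps 3–4. Then the density $\pi$ of $\boldsymbol Z$ satisfies $\pi(\boldsymbol z+a\boldsymbol u_l)\le e^{|a|}\pi(\boldsymbol z)$ for all $\boldsymbol z,a,l$. Moreover, $\mathbb E\boldsymbol Z=0$ and $\operatorname{Cov}(\boldsymbol Z)\preceq8\log(10N)\,I$.*

*Proof.* Let $g(\boldsymbol y)=\tau^2\|\boldsymbol y\|^2/2$ on $K$ and $g=\infty$ elsewhere. Then $h=g^*$ is even and convex. Since $K$ contains the unit ball,
$$\|\boldsymbol z\|-\frac{\tau^2}2\le h(\boldsymbol z)\le\frac{\|\boldsymbol z\|^2}{2\tau^2}.\tag{3}$$
So $\pi$ is well defined, even and log-concave, and $\mathbb E\boldsymbol Z=0$. As $|\langle \boldsymbol y,\boldsymbol u_l\rangle|\le1$ on $K$, we have $|h(\boldsymbol z+a\boldsymbol u_l)-h(\boldsymbol z)|\le|a|$. This is the first claim.

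For $\boldsymbol G\sim\mathcal N(0,I)$, a union bound gives $\mathbb P\{\boldsymbol G/\tau\notin K\}\le Ne^{-\tau^2/2}=0.1$. Hence $\int e^{-g}\ge0.9\,(2\pi/\tau^2)^{k/2}$, and the Santaló inequality gives
$$\int e^{-h}\le\frac{(2\pi\tau^2)^{k/2}}{0.9}.$$
By the upper bound in (3), the density of $\boldsymbol Z$ is therefore at least $0.9$ times the $\mathcal N(0,\tau^2I)$ density everywhere.

Fix a unit vector $\boldsymbol v$, and let $f$ be the density of $\langle \boldsymbol v,\boldsymbol Z\rangle$. It is even, and it is log-concave as a marginal of a log-concave density. Integrating the pointwise bound over $\boldsymbol v^\perp$ gives $f(0)\ge0.9/\sqrt{2\pi\tau^2}$. By Hensley's inequality, the variance is at most $\pi\tau^2/0.81\le8\log(10N)$. ∎

**Proof of Theorem 2.** Fix a user $i$. Any coalition is contained in $S=S_{ij}$, where $j$ is its member with the largest $\epsilon_{ij}$. It thus suffices to prove level $\epsilon_{ij}$ for $S$. If $\epsilon_{ij}=0$, then (1) gives $\boldsymbol w_{i,S}=0$, and $M_S$ does not depend on $x_i$.

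Otherwise, let $A$ consist of the rows of $\Gamma^{1/2}$ indexed by $S$. By (1), the linear functional $A^\top \boldsymbol v\mapsto\langle \boldsymbol v,\boldsymbol w_{i,S}\rangle/\epsilon_{ij}$ is well defined on the range of $A^\top$ and has norm at most 1. Its representing vector solves $\epsilon_{ij}A\boldsymbol u=\boldsymbol w_{i,S}$. So $\boldsymbol u_{ij}$ exists and $\|\boldsymbol u_{ij}\|\le1$.

Changing $x_i$ by $\delta\in[-1,1]$ has the same effect on $M_S$ as replacing $\boldsymbol Z$ by $\boldsymbol Z+\delta\epsilon_{ij}\boldsymbol u_{ij}$. By Lemma 1, this changes probabilities by a factor of at most $e^{\epsilon_{ij}}$. For Gaussian $\boldsymbol Z$, the shift has Rényi divergence at most $\alpha\epsilon_{ij}^2/2$.

Finally, $\mu_P^2\le\frac14$ and $\operatorname{Var}(P)\le\frac14$. So if $\operatorname{Cov}(\boldsymbol Z)\preceq cI$ with $c\ge1$, then
$$E_j\le\frac14\Big(1-\sum_iw_{ij}\Big)^2+\frac14\sum_iw_{ij}^2+c\,\Gamma_{jj}\le cF_j .\qquad∎$$

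## IV. Lower Bound

Applying a two-point bound to each recipient separately cannot give more than $L(\boldsymbol\epsilon^j)$. We instead extract one feasible pair from an arbitrary algorithm, which may be biased and nonlinear.

**Theorem 3 (Lower Bound).** *For every $\mathcal E$-zCDP algorithm $M$ there is a feasible $(W,\Gamma)$ with $F_j(W,\Gamma)\le12E_j(M)$ for all $j$.*

*Proof.* Clipping each output to $\mathcal X$ preserves privacy and does not increase errors, so assume that $\boldsymbol Y=M(\boldsymbol X)$ is bounded. Under $\mathbb E_p$, let the $X_i$ be i.i.d., equal to $\frac12$ with probability $p$ and to $-\frac12$ otherwise. Define
$$\boldsymbol\Delta_i(p)=\mathbb E_p[\boldsymbol Y\mid X_i=\tfrac12]-\mathbb E_p[\boldsymbol Y\mid X_i=-\tfrac12],$$
$$\boldsymbol w_i=\int_0^16p(1-p)\boldsymbol\Delta_i(p)\,dp,\qquad\Gamma=6\int_0^1\operatorname{Cov}_p(\boldsymbol Y)\,dp .$$
Note that $6p(1-p)$ is a probability density on $[0,1]$.

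We first check feasibility. Let $S=S_{ij}$. Taking $\alpha=2$ in Definition 1 gives $\chi^2(M_S(\boldsymbol x)\|M_S(\boldsymbol x'))\le e^{\epsilon_{ij}^2}-1$ for datasets differing in entry $i$. By joint convexity of $\chi^2$, the same bound holds in both directions between the two conditional laws of $\boldsymbol Y_S$ given $X_i$. For $\boldsymbol v$ supported on $S$, Jensen's inequality and Lemma 6 in the Appendix give
$$\langle \boldsymbol v,\boldsymbol w_i\rangle^2\le\int_0^16p(1-p)\langle \boldsymbol v,\boldsymbol\Delta_i\rangle^2dp\le6\epsilon_{ij}^2\int_0^1\operatorname{Var}_p\langle \boldsymbol v,\boldsymbol Y\rangle\,dp=\epsilon_{ij}^2\,\boldsymbol v^\top\Gamma \boldsymbol v .$$

Next we bound the costs. The standardized $X_i$ are orthonormal, and $\operatorname{Cov}_p(Y_j,X_i)=p(1-p)\Delta_{ij}(p)$. Bessel's inequality gives $\sum_ip(1-p)\Delta_{ij}^2\le\operatorname{Var}_p(Y_j)$. With Jensen's inequality,
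$$\sum_iw_{ij}^2+\Gamma_{jj}\le12\int_0^1\operatorname{Var}_p(Y_j)\,dp.\tag{4}$$
Let $a_j(p)=\mathbb E_pY_j-(p-\frac12)$ be the bias. It is a polynomial in $p$, and differentiating the product measure gives $a_j'=\sum_i\Delta_{ij}-1$. Integration by parts and Cauchy–Schwarz yield
$$\Big(1-\sum_iw_{ij}\Big)^2=\Big(\int_0^16(1-2p)\,a_j(p)\,dp\Big)^2\le12\int_0^1a_j(p)^2dp.\tag{5}$$
Add (4) and (5), and use $a_j(p)^2+\operatorname{Var}_p(Y_j)\le E_j(M)$. ∎

The case $k=1$ will be our benchmark. Define
$$V(\boldsymbol\epsilon)=\max\Big\{\sum_iw_i:\ \sigma\ge0,\ \ \|\boldsymbol w\|^2+\sigma^2\le1,\ \ |w_i|\le\sigma\epsilon_i\ \ \forall i\Big\}.$$

**Lemma 2.**

*A) If $|w_i|\le\sigma\epsilon_i$ for all $i$, then $|\sum_iw_i|\le V(\boldsymbol\epsilon)\sqrt{\|\boldsymbol w\|^2+\sigma^2}$.*

*B) $V$ is nondecreasing and subadditive, and $V(c\boldsymbol\epsilon)\ge cV(\boldsymbol\epsilon)$ for $c\in[0,1]$. If $m\ge1$ entries equal $\epsilon>0$ and the rest are zero, then $V^{-2}=1/m+1/(m\epsilon)^2$.*

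*C) If $V(\boldsymbol\epsilon)>0$, some unbiased $\boldsymbol\epsilon$-DP estimator has variance at most $2/V(\boldsymbol\epsilon)^2$.*

*D) For $k=1$ the least feasible cost is $1/(1+V(\boldsymbol\epsilon)^2)$, and some $\boldsymbol\epsilon$-DP estimator has error at most twice this. Consequently,*
$$\frac1{12(1+V(\boldsymbol\epsilon)^2)}\le L(\boldsymbol\epsilon)\le\frac2{1+V(\boldsymbol\epsilon)^2}.$$

*Proof.* Part (A) follows by scaling and a change of sign.

In (B), monotonicity is clear, and replacing $\boldsymbol w$ by $c\boldsymbol w$ gives the bound on $V(c\boldsymbol\epsilon)$. For subadditivity, take weights admissible for $\boldsymbol\epsilon+\boldsymbol\epsilon'$, split each $w_i$ in the ratio $\epsilon_i:\epsilon_i'$, and keep $\sigma$. For the formula, $\sum_iw_i=a$ forces $\|\boldsymbol w\|^2\ge a^2/m$ and $\sigma\ge|a|/(m\epsilon)$. Equal weights attain both bounds.

If $|w_i|\le\sigma\epsilon_i$ for all $i$, then $\langle \boldsymbol w,\boldsymbol x\rangle+\mathrm{Laplace}(\sigma)$ is $\boldsymbol\epsilon$-DP. Its noise variance is $2\sigma^2$, so its error is at most $2F_1(\boldsymbol w,\sigma^2)$. Rescaling the maximizer in the definition of $V$ so that $\sum_iw_i=1$ gives (C).

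For (D), the least cost is $\min_a\{(1-a)^2+a^2/V^2\}=1/(1+V^2)$ if $V>0$, and it is 1 if $V=0$. The lower bound on $L$ is Theorem 3. ∎

**Remark 1.** ADPM optimizes over unbiased affine estimators with Laplace noise, and falls back to the output 0. Its error is thus at most $\frac2{V^2}\wedge\frac14\le\frac{9/4}{1+V^2}\le27L(\boldsymbol\epsilon)$. The constant obtained in [2] is $226816$.

## V. Collapse to the Local Model

### A. Agreeing Users

Heterogeneous levels cause no difficulty as long as the users rank the recipients in the same order. The following adapts the doubling argument of [14].

**Lemma 3.** *If $\boldsymbol\epsilon^1\le\dots\le\boldsymbol\epsilon^k$ entrywise, then $\Pi(\mathcal E)\le384$.*

*Proof.* Recipients with $V(\boldsymbol\epsilon^j)=0$ receive 0. Mark the first remaining column. After that, mark each column whose value of $V$ is at least twice that of the last marked column.

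For each marked $j$, run the estimator of Lemma 2(D) with fresh noise and demands $\boldsymbol\epsilon^j-\boldsymbol\epsilon^{j^-}$. Here $\boldsymbol\epsilon^{j^-}$ is the previous marked column, or zero if there is none. Recipient $l$ gets the estimate of the last marked $j\le l$. The budgets telescope, so the algorithm is $\mathcal E$-DP by composition.

By subadditivity, $V(\boldsymbol\epsilon^j-\boldsymbol\epsilon^{j^-})\ge V(\boldsymbol\epsilon^j)/2\ge V(\boldsymbol\epsilon^l)/4$. Hence $E_l\le32/(1+V(\boldsymbol\epsilon^l)^2)\le384L(\boldsymbol\epsilon^l)$. ∎

### B. Disagreeing Users

Let each user have a low level $\eta_i\ge0$ and a high level $\epsilon_i\ge\eta_i$. Partition the users into groups $G_1,\dots,G_m$, and let $H\in\{\pm1\}^{m\times k}$ record whom each group trusts. For $i\in G_g$, set $\epsilon_{ij}=\epsilon_i$ if $H_{gj}=1$, and $\epsilon_{ij}=\eta_i$ otherwise. Write
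$$V_g=V\big((\epsilon_i)_{i\in G_g}\big),\qquad R=\sum_gV_g^2 .$$

**Theorem 4 (Collapse).** *Every $\mathcal E$-zCDP algorithm has average precision*
$$\frac1k\sum_j\frac1{E_j}\le24\Big(1+4V(\boldsymbol\eta)^2+\frac{\|H\|^2}{k}R\Big).$$
*If each row of $H$ has at least $\gamma k$ entries equal to $+1$, then some $\mathcal E$-DP algorithm has average precision at least $(1+V(\boldsymbol\eta)^2+\gamma R)/24$.*

If the rows of $H$ are orthogonal and balanced, then $\|H\|^2=k$ and the bounds match up to constants. One curator is then no better than a broadcast at the low levels together with $m$ separate curators, one for each group.

*Proof.* Take $(W,\Gamma)$ from Theorem 3. By (2), every $F_j$ is positive. Put $\lambda_j=1/F_j$ and $\Lambda=\sum_j\lambda_j$, and let $g(i)$ be the group of user $i$. We bound
$$T=\sum_j\lambda_j\sum_iH_{g(i)j}\,w_{ij}$$
from below using single recipients, and from above using the coalition of all recipients.

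Fix $j$, and let $I_j=\{i:H_{g(i)j}=-1\}$. For $i\in I_j$, (1) gives $|w_{ij}|\le\eta_i\sqrt{\Gamma_{jj}}$. By Lemma 2(A) and Cauchy–Schwarz,
$$\begin{aligned}\sum_iH_{g(i)j}w_{ij}&=\sum_iw_{ij}-2\sum_{i\in I_j}w_{ij}\\&\ge1-\Big|1-\sum_iw_{ij}\Big|-2V(\boldsymbol\eta)\Big(\sum_iw_{ij}^2+\Gamma_{jj}\Big)^{1/2}\\&\ge1-\sqrt{(1+4V(\boldsymbol\eta)^2)F_j}.\end{aligned}$$
Since $\sum_j\sqrt{\lambda_j}\le\sqrt{k\Lambda}$, it follows that
$$T\ge\Lambda-\sqrt{(1+4V(\boldsymbol\eta)^2)\,k\Lambda}.\tag{6}$$

Now put $\boldsymbol v_g=(\lambda_jH_{gj})_j$ and $B=\Gamma+W^\top W$. For $i\in G_g$, apply (1) at the largest entry of row $i$, for which $S_{ij}=[k]$. This gives $|\langle \boldsymbol v_g,\boldsymbol w_i\rangle|\le\epsilon_i(\boldsymbol v_g^\top\Gamma \boldsymbol v_g)^{1/2}$. By Lemma 2(A),
$$\sum_{i\in G_g}\langle \boldsymbol v_g,\boldsymbol w_i\rangle\le V_g\,(\boldsymbol v_g^\top B\boldsymbol v_g)^{1/2}.$$
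Let $J=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Since $B\succeq0$ and $B_{jj}\le F_j$,
$$\sum_g\boldsymbol v_g^\top B\boldsymbol v_g=\operatorname{tr}(HJBJH^\top)\le\|H\|^2\sum_j\lambda_j^2B_{jj}\le\|H\|^2\Lambda .$$
Summing over the groups with Cauchy–Schwarz gives $T\le\|H\|\sqrt{R\Lambda}$. Together with (6),
$$\sqrt{\Lambda/k}\le\sqrt{1+4V(\boldsymbol\eta)^2}+\|H\|\sqrt{R/k}.$$
Square this and use $1/E_j\le12\lambda_j$ to obtain the first claim.

For the second claim, use Lemma 2(C) with independent noise to compute an estimate $Y_0$ from all users at levels $\eta_i/2$, and an estimate $Y_g$ from each group at levels $\epsilon_i/2$. Omit any estimate for which $V=0$. The variances are at most $8/V(\boldsymbol\eta)^2$ and $8/V_g^2$.

Let $R_j=\sum_{g:H_{gj}=1}V_g^2$. The average of the corresponding $Y_g$, with weights $V_g^2/R_j$, has variance at most $8/R_j$. Send recipient $j$ whichever of $0$, $Y_0$ and this average has the best error bound. Then
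$$\frac1{E_j}\ge\max\Big\{4,\frac{V(\boldsymbol\eta)^2}8,\frac{R_j}8\Big\}\ge\frac{1+V(\boldsymbol\eta)^2+R_j}{24},$$
and $\frac1k\sum_jR_j\ge\gamma R$.

For $i\in G_g$, all the estimates together have level $(\eta_i+\epsilon_i)/2\le\epsilon_i$. A coalition with no member trusted by $G_g$ sees nothing computed from $Y_g$, so its level is $\eta_i/2$. The algorithm is therefore $\mathcal E$-DP. ∎

**Corollary 1.** *Let $k\ge n$, and let each user choose between her two levels by an independent fair coin for each recipient. With probability at least $1-(n+2)e^{-k/8}$, for all $\boldsymbol\eta\le\boldsymbol\epsilon$ and under either privacy notion,*
$$\sup_M\ \frac1k\sum_j\frac1{E_j(M)}\ \asymp\ \frac1{L(\boldsymbol\eta)}+\sum_i(\epsilon_i\wedge1)^2 .$$

*Proof.* Use singleton groups, so that $R=\sum_i\epsilon_i^2/(1+\epsilon_i^2)$. An $n\times k$ matrix of independent signs with $n\le k$ satisfies $\|H\|\lesssim\sqrt k$ with probability at least $1-2e^{-k}$ [28, Thm. 4.4.5]. By Hoeffding's inequality, each row has fewer than $k/4$ positive entries with probability at most $e^{-k/8}$. Apply Theorem 4 and Lemma 2(D). ∎

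For refusals ($\boldsymbol\eta=0$), this is the rate of the local estimator that [2] uses as a baseline. Here that estimator is optimal.

**Remark 2 (Saturation is no longer free).** Let $n$ be large. Give half the users level $n^{-1/2}$ and the others level 1. ADPM lowers the latter to $17n^{-1/2}$ without losing accuracy. With random refusals as in Corollary 1, the same cap reduces the best average precision from order $n$ to order 1.

## VI. Optimality

Let $\Pi^*(n,s)$ be the supremum of $\Pi(\mathcal E)$ over all $k$ and all $n\times k$ demand matrices with at most $s$ positive entries in each row.

**Theorem 5 (Worst-case price).** *For $n\ge4$ and $s\ge1$,*
$$s\wedge n\ \lesssim\ \Pi^*(n,s)\ \lesssim\ \min\{n,\ s^2,\ s\log n\}.$$
*If $s\le n^{1/8}$, then $\Pi^*(n,s)\asymp\min\{s^2,s\log n\}$.*

*Moreover, for arbitrarily large $N$ there are a demand matrix and a feasible pair such that every $\mathcal E$-DP algorithm has $\max_jE_j\gtrsim\log N\cdot\max_jF_j$.*

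The last statement shows that no algorithm, affine or not, removes the logarithm from Theorem 2. We give the upper bounds first, then two constructions, and combine them at the end of the section.

### A. Baseline Schemes

Write $V^j=V(\boldsymbol\epsilon^j)$.

**Budget splitting.** Serve recipient $j$ with independent noise at levels $\boldsymbol\epsilon^j/s$. This is $\mathcal E$-DP by composition. By Lemma 2,
$$E_j\le\frac{2s^2}{1+(V^j)^2}\le24s^2L(\boldsymbol\epsilon^j).$$

**Local perturbation.** By [5, Thm. 3], user $i$ can produce unbiased copies of $x_i$ with noise variances $2/\epsilon_{ij}^2$, one for each $\epsilon_{ij}>0$, such that every set of copies is private at the largest of its levels. Do this independently across users.

Each copy has total variance at most $2/V(\epsilon_{ij})^2$. By subadditivity and Cauchy–Schwarz, $(V^j)^2\le n\sum_iV(\epsilon_{ij})^2$. So a weighted average of the copies has variance at most $2n/(V^j)^2$. Falling back to 0 when its bound is better gives
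$$E_j\le\frac{2n+1/4}{1+(V^j)^2}\le27nL(\boldsymbol\epsilon^j).$$

**Diagonal CAM.** Let column $j$ of $W$, together with $\sigma_j^2$, solve the single-recipient program for $\boldsymbol\epsilon^j$. Put $\Gamma=s\operatorname{diag}(\sigma_j^2)$. Each $\boldsymbol w_i$ has at most $s$ nonzero entries. So for $\boldsymbol v$ supported on $S_{ij}$,
$$\langle \boldsymbol v,\boldsymbol w_i\rangle^2\le s\sum_lv_l^2w_{il}^2\le s\sum_lv_l^2\epsilon_{il}^2\sigma_l^2\le\epsilon_{ij}^2\,\boldsymbol v^\top\Gamma \boldsymbol v .$$
The pair is therefore feasible, and
$$F_j\le\frac s{1+(V^j)^2}.\tag{7}$$
Since $N\le ns$, Theorem 2 gives $E_j\le96s\log(10ns)L(\boldsymbol\epsilon^j)$.

### B. Dense Regime

In both constructions, any unused users refuse every recipient.

**Lemma 4.** $\Pi^*(n,s)\gtrsim s\wedge n$.

*Proof.* Let $k$ be the largest power of two with $k\le s\wedge n$. Since $\Pi\ge1$, we may assume $k\ge4$. Let $H$ be the Sylvester–Hadamard matrix of order $k$ with its all-ones row removed. Use singleton groups, with $\epsilon_i=k^{-1/2}$ and $\eta_i=0$.

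Here $\|H\|^2=k$ and $R\le1$, so by Theorem 4 some recipient has $E_j\ge1/48$. On the other hand, each column has at least $k/2-1\ge k/4$ positive entries. Lemma 2 then gives $(V^j)^2\ge k/20$ and $L(\boldsymbol\epsilon^j)\le40/k$. ∎

### C. Sparse Regime

By (7), Theorem 3 cannot prove a price above $O(s)$. To go further, we build data that look i.i.d. to each recipient, with a mean that depends on the recipient.

Let $D$ be prime and $s\le D$. The users are the points of $\mathbb F_D^2$. The recipients are the $k=sD$ lines with slopes $0,\dots,s-1$. Each user grants $\epsilon=D^{-1/2}$ to the $s$ lines through her point and refuses the others. By Lemma 2,
$$(V^j)^2=D/2,\qquad L(\boldsymbol\epsilon^j)\le4/D.\tag{8}$$

**Lemma 5.** *Suppose $s=t\ell$ for positive integers $t,\ell$ with $\ell$ odd, and $2^ts\le4\sqrt D$. Then every $\mathcal E$-DP algorithm for this matrix satisfies*
$$\frac1k\sum_jE_j\ge\frac{st}{256D}.$$

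*Proof.* Define $\phi:\{\pm1\}^s\to\{-1,0,1\}$ by splitting the input into $t$ blocks of length $\ell$. If all the block majorities agree, $\phi$ is their common value. Otherwise $\phi=0$. For uniform $\boldsymbol\xi$ and each coordinate $a$,
$$\mathbb E|\phi(\boldsymbol\xi)|=2^{1-t},\qquad\mathbb E[\phi(\boldsymbol\xi)\mid\xi_a]=2^{1-t}\rho\,\xi_a,$$
where
$$\rho=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{\sqrt{2\ell}}$$
is the correlation of a majority with one of its inputs.

Give the lines independent uniform signs $\boldsymbol z=(z_j)$. Let $\boldsymbol z^{(i)}$ list the signs of the lines through point $i$, ordered by slope. Set
$$\beta=\frac{2^{t-1}s}{4\sqrt D}\le\frac12,\qquad\theta=2^{1-t}\rho\beta=\frac{\rho s}{4\sqrt D}.$$
Given $\boldsymbol z$, draw independent $X_i\in\{\pm\frac12\}$ with means $\beta\phi(\boldsymbol z^{(i)})$, and let $\boldsymbol Y=M(\boldsymbol X)$. We bound the mutual information $I(\boldsymbol z;\boldsymbol Y)$ from both sides.

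*Lower bound.* Fix a line $j$. Every other line meets it in at most one point. So the lists $\boldsymbol z^{(i)}$ for $i$ on this line share only the entry $z_j$. Given $z_j$, the data on line $j$ are therefore i.i.d. with mean $\theta z_j$.

The law of $M_j$ depends on no other data, so $\mathbb E(Y_j-\theta z_j)^2\le E_j$. The probability $p_j$ that the sign of $Y_j$ differs from $z_j$ is thus at most $E_j/\theta^2$. By independence of the $z_j$ and the inequalities of Fano and Pinsker,
$$I(\boldsymbol z;\boldsymbol Y)\ge\sum_jI(z_j;Y_j)\ge\sum_j2\Big(\frac12-p_j\Big)^2\ge\frac k2-\frac2{\theta^2}\sum_jE_j.\tag{9}$$

*Upper bound.* Let $Q_{\boldsymbol z}$ be the law of $\boldsymbol Y$ given $\boldsymbol z$. Let $Q$ be the law of $M(\boldsymbol X')$ for $\boldsymbol X'$ uniform on $\{\pm\frac12\}^{D^2}$. Given $\boldsymbol z$, couple the two datasets so that $X_i\ne X_i'$ with probability $\beta|\phi(\boldsymbol z^{(i)})|$.

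The full output is $\epsilon$-DP. So $D_{\mathsf{KL}}(M(\boldsymbol x)\|M(\boldsymbol x'))$ is at most $\epsilon$ times the Hamming distance between $\boldsymbol x$ and $\boldsymbol x'$. By joint convexity,
$$I(\boldsymbol z;\boldsymbol Y)\le\mathbb E\,D_{\mathsf{KL}}(Q_{\boldsymbol z}\|Q)\le\epsilon D^2\beta\,2^{1-t}=\frac k4.\tag{10}$$

Combining (9) and (10) gives
$$\frac1k\sum_jE_j\ge\frac{\theta^2}8=\frac{\rho^2s^2}{128D}\ge\frac{st}{256D}.\qquad∎$$

**Proof of Theorem 5.** The three baseline schemes give the upper bound. Indeed, $\log(10ns)\lesssim\log n$ when $s\le n$, and the term $n$ is the smallest when $s>n$. Lemma 4 gives the general lower bound.

Now let $s\le n^{1/8}$. By Bertrand's postulate there is a prime $D\in(\sqrt n/2,\sqrt n]$. Put $t=s\wedge\lceil\frac18\log_2n\rceil$, let $\ell$ be the largest odd integer with $\ell\le s/t$, and set $s'=t\ell$. Then
$$s/3\le s'\le s\le D,\qquad 2^ts'\le2n^{1/4}\le4\sqrt D .$$
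Lemma 5, applied with $s'$, and (8) give
$$\Pi^*(n,s)\ge\frac{s't}{1024}\gtrsim\min\{s^2,s\log n\}.$$

For the last statement, take $n$ large, $s=t=\lceil\frac18\log_2n\rceil$ and $\ell=1$. By (7) and (8), some feasible pair has $F_j\le2s/D$ for all $j$. By Lemma 5, every $\mathcal E$-DP algorithm has $\max_jE_j\ge s^2/(256D)$. The ratio is at least $s/512$, and $s\asymp\log N$ because $N=sD^2$. ∎

## VII. Conclusion

When privacy demands name their recipients, the cost depends on how much the users disagree about whom to trust. Agreement costs only a constant factor, while independent choices can remove the whole advantage of the central model. One semidefinite program describes every case, up to a constant under zCDP and up to a logarithm under pure DP.

Three questions remain open for pure DP:

- Theorem 5 shows that our program cannot give a constant-factor characterization for every matrix. We do not know what quantity does.
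- For $n^{1/8}<s<n$, we determine the worst-case price only within a factor of $\log n$.
- For $k$ recipients and arbitrarily many users, our bounds place the worst-case price between orders $k$ and $k^2$.

## Appendix: Lemmas

The following is a form of the Hammersley–Chapman–Robbins inequality (compare [19]).

**Lemma 6.** *Let $U\sim\mathrm{Bernoulli}(p)$ with $0<p<1$, and let $Y$ have law $Q_U$ given $U$. Suppose that $\chi^2(Q_0\|Q_1)$ and $\chi^2(Q_1\|Q_0)$ are both at most $e^{\epsilon^2}-1$. Then, for every bounded $f$,*
$$p(1-p)\big(\mathbb E_{Q_1}f-\mathbb E_{Q_0}f\big)^2\le\epsilon^2\operatorname{Var}f(Y).$$

*Proof.* The left side equals $\operatorname{Var}\mathbb E[f(Y)\mid U]$, which settles the case $\epsilon\ge1$.

For $\epsilon<1$, take densities $q_0,q_1$ with respect to a common measure, and put $q=pq_1+(1-p)q_0$. Cauchy–Schwarz gives
$$\big(\mathbb E_{Q_1}f-\mathbb E_{Q_0}f\big)^2=\Big(\int(f-\mathbb Ef(Y))(q_1-q_0)\Big)^2\le\operatorname{Var}f(Y)\int\frac{(q_1-q_0)^2}q .$$
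Since $1/q\le p/q_1+(1-p)/q_0$, the last integral is at most $e^{\epsilon^2}-1\le2\epsilon^2$. Finally, $p(1-p)\le\frac14$. ∎

## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[2] S. Chaudhuri, K. Miagkov, T. A. Courtade, "Mean estimation under heterogeneous privacy demands," arXiv:2310.13137.

[3] F. Koufogiannis, S. Han, G. J. Pappas, "Gradual release of sensitive data under differential privacy," *J. Privacy and Confidentiality*, 2016.

[4] J. D. Andersson, L. Retschmeier, B. Nelson, R. Pagh, "Private lossless multiple release," arXiv:2505.22449.

[5] F. Koufogiannis, G. J. Pappas, "Diffusing private data over networks," arXiv:1511.06253.

[6] M. Alaggan, S. Gambs, A.-M. Kermarrec, "Heterogeneous differential privacy," *J. Privacy and Confidentiality*, vol. 7, no. 2.

[7] Z. Jorgensen, T. Yu, G. Cormode, "Conservative or liberal? Personalized differential privacy," ICDE, 2015.

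[8] A. Fallah, A. Makhdoumi, A. Malekian, A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," arXiv:2201.03968.

[9] W. Dong, L. Ge, "Tight bounds for Gaussian mean estimation under personalized differential privacy," arXiv:2601.15682.

[10] M. Aliakbarpour, A. Fallah, S. Roy, R. Stevens, "High-probability bounds for heterogeneous local differential privacy," arXiv:2510.11895.

[11] E. Cyffers, J. Ziani, "Limits of personalizing differential privacy budgets," arXiv:2605.13503.

[12] J. Kaiser, A. Ziller, E. Triantafillou, D. Rückert, G. Kaissis, "Your privacy depends on others: Collusion vulnerabilities in individual differential privacy," arXiv:2601.12922.

[13] S. Wang et al., "Multi-tier differential private query release," arXiv:2606.15543.

[14] K. Ligett, S. Neel, A. Roth, B. Waggoner, Z. S. Wu, "Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM," NeurIPS, 2017.

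[15] H. Kaplan, R. Kohen, Y. Mansour, K. Nissim, U. Stemmer, "Machine unlearning as private retroactive algorithms," arXiv:2609.05329.

[16] E. Cohen, T. Dick, H. Kaplan, R. Kohen, A. Kulesza, K. Nissim, U. Stemmer, "Continual differential privacy versus retroactivity," arXiv:2611.39725.

[17] A. Nikolov, K. Talwar, L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," STOC, 2013.

[18] A. Edmonds, A. Nikolov, J. Ullman, "The power of factorization mechanisms in local and central differential privacy," STOC, 2020.

[19] A. Nikolov, H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," arXiv:2301.13850.

[20] M. Bun, T. Steinke, J. Ullman, "Make up your mind: The price of online queries in differential privacy," SODA, 2017.

[21] M. Hardt, K. Talwar, "On the geometry of differential privacy," STOC, 2010.

[22] C. Dwork, S. Yekhanin, "New efficient attacks on statistical disclosure control mechanisms," CRYPTO, 2008.

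[23] J. Acharya, Z. Sun, H. Zhang, "Differentially private Assouad, Fano, and Le Cam," ALT, 2021.

[24] M. Bun, T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[25] K. Ball, *Isometric problems in $\ell_p$ and sections of convex sets*, Ph.D. thesis, University of Cambridge, 1986.

[26] S. Artstein-Avidan, B. Klartag, V. Milman, "The Santaló point of a function, and a functional form of the Santaló inequality," *Mathematika*, vol. 51, 2004.

[27] D. Hensley, "Slicing convex bodies—bounds for slice area in terms of the body's covariance," *Proc. Amer. Math. Soc.*, vol. 79, 1980.

[28] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
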